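# Answer Set Solving with Bounded Treewidth: The Price of Positive Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming solves answer set programs in time double-exponential in the treewidth $k$ of the primal graph. The second exponential pays for the minimality check, which sees only a part of the program. We ask whether it suffices to pay for the width of that part. We define two subgraphs of the primal graph, which describe positive recursion with and without head cycles, and denote their treewidths by $p$ and $q$. Our main result is an algorithm that counts the optimal answer sets of a ground program $\Pi$ with disjunctive, choice, weight and optimization rules in time
$$2^{O(k\log(q+2)+(k-p+1)2^p)}\cdot\|\Pi\|^{O(1)}.$$
For bounded $p$ and $q$ this is single-exponential in $k$, however large the recursive components are. Unless SAT can be solved in time subexponential in pathwidth, the exponent is optimal up to a constant factor. This holds whenever $p$ and $q$ are bounded by efficiently computable functions of $k$ that grow in steps of at most one.

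## 1 Introduction

Treewidth is among the most successful parameters for hard computational problems [4]. Given a tree decomposition, dynamic programming (DP) evaluates an instance piece by piece and keeps one table per node. The size of these tables decides which widths are within reach. For propositional satisfiability (SAT) and model counting, it is single-exponential in the width [21].

Answer set programming (ASP) is more expensive. Jakl et al. [14] gave a double-exponential algorithm for disjunctive programs. Fichte, Hecher, Morak and Woltran [10] covered choice, weight and optimization rules, as well as the counting of optimal answer sets. Their algorithm PRIM has the dependence $2^{2^{k+2}}$ on the primal treewidth $k$. For head-cycle-free programs, $2^{O(k\log k)}$ suffices to decide whether an answer set exists [9]. Under the exponential time hypothesis (ETH), neither the double exponential [6, 18] nor the logarithm [12] can be avoided.

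Fandinno and Hecher [8] refined the head-cycle-free bound to $2^{O(k\log\iota)}$, where $\iota$ bounds the number of atoms that a recursive component has in one bag. Other approaches count answer sets after breaking cycles at few atoms [7, 13]. Their parameters are of a different kind from ours.

In this paper, we start from the two parts of a table entry of PRIM. A *witness* describes a candidate model, and a family of *counterwitnesses* describes smaller models of its reduct. Only the family causes the second exponential. Both parts are computed along the same decomposition, although constraints, negative literals and non-recursive dependencies do not link the atoms of a counterwitness. We therefore ask: *does the second exponential depend on the width of the program, or only on the width of its recursion?*

We measure the latter by the treewidth $p$ of a *reduct graph*, for components with head cycles, and the treewidth $q$ of a *loop graph*, for the other components. Both are at most $k$. Let
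$$\gamma(k,p,q):=k\log(q+2)+(k-p+1)2^p .$$

- We count optimal answer sets in time $2^{O(\gamma(k,p,q))}\|\Pi\|^{O(1)}$, with weights and costs in binary (Theorem 1). The exponent is always $O(2^k)$, and it is $O(k)$ for bounded $p$ and $q$. For head-cycle-free programs, it replaces $\iota$ by $q$. We always have $q<\iota$, and $q=1$ is possible when $\iota>k$.
- We show that the exponent cannot be lowered to $o(\gamma)$ along any smooth choice of $p$ and $q$ as functions of $k$, unless SAT is solvable in time subexponential in pathwidth (Theorem 2). This assumption is implied by ETH. For effective savings, $\mathrm{FPT}\ne\mathrm{W}[1]$ suffices.

The difficulty is that good decompositions of the three graphs need not resemble each other. We traverse only the primal decomposition and use the other two to show that its tables have small rank.

Pruning tables by linear algebra is the rank-based approach of Bodlaender et al. [3], which we adapt to counting optimal solutions. Measuring the width of the inner part of a second-level problem goes back at least to de Haan and Szeider [5], who obtain reductions to SAT from it. Our main technical contributions are the two rank bounds, Propositions 3 and 4.

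## 2 Formal Background

### 2.1 Answer Set Programming

We use the ground syntax of [10]. A *program* $\Pi$ is a finite set of

- *disjunctive rules* $a_1\vee\dots\vee a_\ell\leftarrow l_1,\dots,l_n$ with $\ell\ge0$,
- *choice rules* $\{a\}\leftarrow l_1,\dots,l_n$,
- *weight rules* $a\leftarrow w\le\{l_1=w_1,\dots,l_n=w_n\}$, and
- *optimization rules*, each of which charges a cost $w$ if a literal $l$ is true.

Literals are atoms or negated atoms, and the atoms of a rule are distinct. All numbers are non-negative integers in binary. A choice rule with several head atoms is split into one rule per atom. This preserves the answer sets and adds no edge to the graphs defined below.

We write $H_r$, $B_r^+$ and $B_r^-$ for the head, positive body and negative body atoms of $r$. Further, $\mathrm{at}(\cdot)$ denotes the set of atoms and $\|\Pi\|$ the encoding length.

Let $C\subseteq M\subseteq\mathrm{at}(\Pi)$. A disjunctive rule *fires* in $(C,M)$ if $B_r^+\subseteq C$ and $B_r^-\cap M=\emptyset$. A choice rule fires if, in addition, its head atom is in $M$. A weight rule fires if the weights of $B_r^+\cap C$ and $B_r^-\setminus M$ sum to at least $w$. Optimization rules never fire. Firing is monotone in $C$ and depends only on $C\cap B_r^+$ and $M\cap\mathrm{at}(r)$.

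The set $C$ satisfies the *reduct* of $r$, written $C\models r^M$, if $r$ does not fire in $(C,M)$ or $H_r\cap C\neq\emptyset$. We write $C\models\Pi^M$ if this holds for all rules. The set $M$ is a *model* if $M\models\Pi^M$. A set $U\subseteq M$ is *unfounded* if $M\setminus U\models\Pi^M$. An *answer set* is a model without a nonempty unfounded set. By monotonicity, every model $M$ satisfies
$$H_r\cap U=\emptyset\ \Longrightarrow\ M\setminus U\models r^M. \tag{1}$$

The *cost* $\mathrm{cst}(M)$ is the sum of the costs charged under $M$. Answer sets of least cost are *optimal*.

**Example 1.** The program
$$\{e\}\leftarrow;\quad a\vee b\leftarrow;\quad a\leftarrow b,e;\quad b\leftarrow a,e;\quad c\leftarrow d;\quad d\leftarrow c;\quad c\leftarrow a,\neg b$$
has the answer sets $\{b\}$, $\{a,c,d\}$ and $\{a,b,e\}$.

### 2.2 Tree Decompositions

A *tree decomposition* (TD) of a graph is a rooted tree with a *bag* $\chi(t)$ of vertices at each node $t$. Every edge lies in some bag, and the nodes containing a given vertex form a nonempty subtree. The *width* is the largest bag size minus one. The *treewidth* $\mathrm{tw}(G)$ is the least width of a TD, and is $0$ for the empty graph. Every clique lies in some bag. A *path decomposition* is a TD whose tree is a path.

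A TD is *nice* if the root and the leaves have empty bags, and every inner node introduces one vertex, removes one vertex, or joins two children with the same bag as its own. A TD can be made nice in polynomial time without increasing its width [4]. We use the following known results.

**Proposition 1.** *Up to polynomial factors, one can*

1. *decide whether $\mathrm{tw}(G)\le w$, and if so find a TD of least width, in time $2^{O(w^3)}$ [2];*
2. *find a TD of width at most $2\,\mathrm{tw}(G)+1$ in time $2^{O(\mathrm{tw}(G))}$ [15];*
3. *given a TD of width $w$ and constraints that each depend only on the intersection with one bag, count the vertex sets satisfying all constraints in time $2^{O(w)}$ (cf. [21]).*

### 2.3 Graph Representations of Programs

The *primal graph* $P(\Pi)$ joins two atoms if they occur in a common rule. The *dependency digraph* has an arc from $b$ to $a$ if $b\in B_r^+$ and $a\in H_r$ for some $r$. Its strongly connected components are the *components* of $\Pi$. A component is *head-cyclic* if it contains two head atoms of one rule, and *head-cycle-free* otherwise.

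**Definition 1.** The vertex set $V_R$ of the *reduct graph* $R(\Pi)$ is the union of the head-cyclic components. For every such component $D$ and every rule $r$ with $H_r\cap D\ne\emptyset$, the graph has a clique on $D\cap(H_r\cup B_r^+)$.

The vertex set $V_L$ of the *loop graph* $L(\Pi)$ consists of the remaining atoms. Its edges are the dependency arcs inside the head-cycle-free components, with directions ignored.

Both are subgraphs of $P(\Pi)$. We write $k$, $p$ and $q$ for the widths of $P(\Pi)$, $R(\Pi)$ and $L(\Pi)$, respectively.

**Example 2.** In Example 1, the only edge of $R(\Pi)$ is $ab$, and the only edge of $L(\Pi)$ is $cd$.

For a large gap, take the vertices of a grid as atoms and fix a Hamiltonian path. For each path edge $ab$, add the rules $\{e_{ab}\}\leftarrow$, $\ a\leftarrow b,e_{ab}$ and $b\leftarrow a,e_{ab}$, and optionally $a\vee b\leftarrow$. For every other grid edge $ab$, add $\leftarrow\neg a,\neg b$. The whole grid is one component, and $k$ grows with its side length. Nevertheless $p,q\le1$.

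### 2.4 Sub-Programs

Let $t$ be a node of a nice TD of $P(\Pi)$. The set $\mathrm{at}_{\le t}$ is the union of the bags in the subtree of $t$. We put
$$\mathrm{at}_{\ge t}:=(\mathrm{at}(\Pi)\setminus\mathrm{at}_{\le t})\cup\chi(t),\qquad \Pi_{\le t}:=\{r\in\Pi\mid\mathrm{at}(r)\subseteq\mathrm{at}_{\le t}\}.$$
The atoms of a rule form a clique. Hence every rule outside $\Pi_{\le t}$ has all its atoms in $\mathrm{at}_{\ge t}$.

## 3 ASP via Dynamic Programming on Several TDs

Our tables contain no counterwitnesses. They contain a few partial interpretations, with coefficients chosen so that these stand in for all others. We write $[\Phi]\in\{0,1\}$ for the truth value of $\Phi$.

**Definition 2.** Let $\Phi$ be a property of sets $M\subseteq\mathrm{at}(\Pi)$. A *factorization* of $\Phi$ at $t$ of *dimension* $d$ is a pair of maps $f,g$ into $\mathbb Z^d$ such that, for all $M$,
$$[\Phi(M)]=f(M\cap\mathrm{at}_{\le t})\cdot g(M\cap\mathrm{at}_{\ge t}).$$
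We call $f$ the *lower map*. The map $g$ is never computed.

**Algorithm 1.**

*In:* a nice TD of $P(\Pi)$, a prime field $\mathbb F$, and for each node $t$ the lower map $f_t$ of a factorization of "$M$ is an answer set".

*Out:* for each $t$, a list $\tau_t$ of rows $\langle M,\lambda\rangle$ with $M\subseteq\mathrm{at}_{\le t}$ and $\lambda\in\mathbb F$.

For each node $t$ in post-order:

1. **Generate** a list from the lists of the children.
   - At a leaf, take $\langle\emptyset,1\rangle$.
   - If $a$ is introduced, replace each $\langle M,\lambda\rangle$ by $\langle M,\lambda\rangle$ and $\langle M\cup\{a\},\lambda\rangle$.
   - If an atom is removed, copy the list.
   - At a join, take $\langle M'\cup M'',\lambda'\lambda''\rangle$ for all pairs of rows of the two children that agree on $\chi(t)$.
2. **Reduce.** For each $W\subseteq\chi(t)$, scan the rows $\langle M,\lambda\rangle$ with $M\cap\chi(t)=W$ by nondecreasing cost. Let $\langle M_i,\lambda_i\rangle$ be the rows kept so far for $W$.
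   - If $f_t(M)=\sum_i\alpha_if_t(M_i)$ over $\mathbb F$, delete the row, and add $\alpha_i\lambda$ to $\lambda_i$ for all $i$ with $\mathrm{cst}(M_i)=\mathrm{cst}(M)$.
   - Otherwise keep the row, even if $\lambda=0$.

**Proposition 2.** *Suppose that the TD has width $k$, all factorizations have dimension at most $d$, and each $f_t$ can be evaluated in time $\theta$. Then we can count the optimal answer sets, and find one if one exists, in time $(2^kd\,\theta\,\|\Pi\|)^{O(1)}$.*

*Proof.* See Appendix A.1. ∎

We construct factorizations separately for the two kinds of components. This rests on a known observation [19], which we prove for our syntax.

**Lemma 1.** *A model is an answer set if and only if no component contains a nonempty unfounded set.*

*Proof.* Let $U\neq\emptyset$ be unfounded. Among the components that meet $U$, choose one, $D$, that is not reachable from any other. We show that $U':=U\cap D$ is unfounded.

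By (1), it suffices to consider a rule $r$ with a head atom in $U'$. The choice of $D$ gives $B_r^+\cap U\subseteq D$. So if $r$ fires in $(M\setminus U',M)$, it fires in $(M\setminus U,M)$. Then $H_r$ meets $M\setminus U\subseteq M\setminus U'$. The other direction is immediate. ∎

### 3.1 Using Decompositions of Reduct Graphs

Given $M$, we test sets $U\subseteq V_R$ by two kinds of *checks*.

- Each $a\in V_R$ has a check with *scope* $\{a\}$. The set $U$ passes if $a\notin U$ or $a\in M$.
- Each pair $(r,D)$ from Definition 1 has a check with scope $D\cap(H_r\cup B_r^+)$. The set $U$ passes if $M\setminus(U\cap D)\models r^M$.

A check depends on $U$ only through its scope. Let $\mathrm{RED}(M)$ state that exactly one set passes all checks.

**Lemma 2.** *A model $M$ satisfies $\mathrm{RED}$ if and only if no head-cyclic component contains a nonempty unfounded set.*

*Proof.* By (1), $U$ passes all checks exactly if $U\subseteq M$ and every $U\cap D$ is unfounded. In particular, $\emptyset$ passes. ∎

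A node $t$ divides the checks into those below $t$ and the others. These two classes may alternate arbitrarily often along a TD of $R(\Pi)$. The next lemma shows that few intermediate results have to pass between them all the same.

Let $E$ be the set of checks. For $F\subseteq E$, let $\mathrm{sc}(F)$ be the union of the scopes, and let $\partial F:=\mathrm{sc}(F)\cap\mathrm{sc}(E\setminus F)$.

**Lemma 3.** *Let a nice TD of $R(\Pi)$ of width $p\le k$ be given. Color the checks red and blue so that at most $k+1$ atoms lie in scopes of both colors. In polynomial time we can find sets $F_1,\dots,F_m$ of checks, with $F_m=E$ and $m\le3(k-p+1)$, such that*

- *(a) $|\partial F_j|\le p+1$ for all $j$;*
- *(b) for $i<j$, either $F_i\subseteq F_j$ or $F_i\cap F_j=\emptyset$;*
- *(c) each set $F_j^\circ:=F_j\setminus\bigcup_{i<j}F_i$ is monochromatic.*

*Proof.* See Appendix A.2. ∎

**Proposition 3.** *Let nice TDs of $P(\Pi)$ and $R(\Pi)$ of widths $k\ge p$ be given. At every node of the former, $\mathrm{RED}$ has a factorization of dimension at most $3^{3(k-p+1)2^{p+1}}$. Its lower map can be evaluated in time $2^{O((k-p+1)2^p)}\|\Pi\|^{O(1)}$.*

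*Proof (Idea).* For each $F_j$ we record a table on $\partial F_j$. By (b) and (c), one side of $t$ can compute this table from earlier ones. The tables thus form the transcript of a deterministic protocol, and transcripts give a factorization as usual in communication complexity [16]. The full proof is in Appendix A.3. ∎

### 3.2 Using Decompositions of Loop Graphs

For head-cycle-free components we use level mappings [1]. Let $a\in M\cap V_L$ lie in the component $D$. A rule $r$ *proves $a$ from* a set $Z$ if $H_r\cap M=\{a\}$ and $r$ fires in $(M\setminus(D\setminus Z),M)$. This is monotone in $Z$, and only the atoms of $Z$ in $M\cap D\cap B_r^+$ matter.

Given *levels* $x\in\mathbb R^{V_L}$, the rule *proves $a$ under* $x$ if it proves $a$ from $\{b\mid x_b<x_a\}$. Let $\Omega(M)$ be the set of all $x$ under which every atom of $M\cap V_L$ is proven by some rule. Let $\mathrm{LOOP}(M)$ state that $\Omega(M)\neq\emptyset$.

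**Lemma 4.** *A model $M$ satisfies $\mathrm{LOOP}$ if and only if no head-cycle-free component contains a nonempty unfounded set.*

*Proof.* Let $D$ be head-cycle-free and $U\subseteq M\cap D$. If $M\setminus U\not\models r^M$, then $r$ also fires in $(M,M)$. So $H_r\cap M$ is a nonempty subset of $U$, and hence a singleton. It follows that $U$ fails to be unfounded exactly if some $a\in U$ is proven from $D\setminus U$.

If $x\in\Omega(M)$ and $U\neq\emptyset$, an atom of least level in $U$ is such an $a$. Conversely, suppose that $D$ contains no nonempty unfounded set. Start with $U=M\cap D$, and repeatedly remove such an $a$ and give it the next level. Doing this for every $D$, with arbitrary levels for false atoms, yields a member of $\Omega(M)$. ∎

One answer set has many level mappings. We attach signs to their order patterns so that the surplus cancels.

**Example 3.** In Example 1, fix $x_c=0$. Give the cases $x_d<0$, $x_d=0$ and $x_d>0$ the signs $+$, $-$ and $+$. For $M=\{b\}$ all three cases are feasible, and for $M=\{a,c,d\}$ only the last one is. Both signed sums are $1$. For the model $\{b,c,d\}$ no case is feasible.

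**Proposition 4.** *Let nice TDs of $P(\Pi)$ and $L(\Pi)$ of widths $k$ and $q$ be given. At every node of the former, $\mathrm{LOOP}$ has a factorization of dimension at most $2^{k+1}(6q+3)^{3(k+1)}$. Its lower map can be evaluated in time $2^{O((k+1)\log(q+2))}\|\Pi\|^{O(1)}$.*

*Proof (Idea).* We enlarge the bag to $O(k)$ atoms and order them so that each is compared with only $O(q)$ earlier ones. The feasible levels of the next atom always form an open interval. The cancellation of Example 3, an Euler characteristic computation, then applies to one atom after the other. The full proof is in Appendix A.4. ∎

### 3.3 Optimization and Counting

**Theorem 1.** *Let $\Pi$ be a program with $k=\mathrm{tw}(P(\Pi))$, $p=\mathrm{tw}(R(\Pi))$ and $q=\mathrm{tw}(L(\Pi))$. Given only $\Pi$, we can count its optimal answer sets, and find one if one exists, in deterministic time $2^{O(\gamma(k,p,q))}\|\Pi\|^{O(1)}$.*

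*Proof.* By Proposition 1, we compute a TD of $R(\Pi)$ of width $p$ and a TD of $L(\Pi)$ of width at most $2q+1$. We test whether $k\le2p$, and if so compute a TD of $P(\Pi)$ of width $k'=k$. Otherwise we compute one of width $k'\le2k+1$. In both cases $k'-p+1\le4(k-p+1)$. These steps fit the time bound because $p^3=O(2^p)$.

By Lemmas 1, 2 and 4, $M$ is an answer set exactly if it is a model and satisfies $\mathrm{RED}$ and $\mathrm{LOOP}$. Being a model has a factorization of dimension one, which tests $\Pi_{\le t}$ and the other rules separately. The tensor product of factorizations is a factorization of the conjunction. Propositions 3 and 4 therefore give factorizations of dimension $2^{O(\gamma(k,p,q))}$, whose lower maps can be evaluated within the time bound. Now apply Proposition 2. ∎

**Corollary 1.** *Optimal answer sets can be counted in time $2^{O(k)}\|\Pi\|^{O(1)}$ if $p$ and $q$ are bounded, and in time $2^{O(k\log(q+2))}\|\Pi\|^{O(1)}$ if all components are head-cycle-free.*

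## 4 Lower Bounds

We now show that both terms of $\gamma$ are needed. Following Lampis [17], we reduce from SAT parameterized by pathwidth. This also gives a bound under $\mathrm{FPT}\neq\mathrm{W}[1]$; see [20] for other running-time bounds under that assumption. A path decomposition of a CNF formula refers to its primal graph.

**Proposition 5.** *There is a constant $c>0$ with the following property. Let $p,q\le k$, and let a CNF formula $\varphi$ be given with a path decomposition whose bags have size at most $c\,\gamma(k,p,q)$. In time polynomial in the input size and in $\gamma(k,p,q)$, we can construct a program that has an answer set exactly if $\varphi$ is satisfiable. The program has only disjunctive and choice rules, and its primal, reduct and loop graphs have treewidth at most $k$, $p$ and $q$.*

*Proof.* See Appendix A.5. ∎

Call $\pi:\mathbb N\to\mathbb N$ *smooth* if $\pi(0)=0$, $\pi(k+1)-\pi(k)\in\{0,1\}$, and $\pi(k)$ is computable in time polynomial in $k$. Examples are $\min(k,10)$, $\lfloor\log(k+1)\rfloor$, $\lfloor k/2\rfloor$ and $k$. A bound $o(h(k))$ is *effective* if it is $O(h(k)/\omega(k))$ for a computable, nondecreasing and unbounded $\omega\ge1$.

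**Theorem 2.** *Let $\hat p,\hat q$ be smooth and $\hat\gamma(k):=\gamma(k,\hat p(k),\hat q(k))$. Consider inputs $(k,\Pi)$, where $\Pi$ has only disjunctive and choice rules and its three treewidths are at most $k$, $\hat p(k)$ and $\hat q(k)$. Suppose that the existence of an answer set can be decided on these inputs in time $2^{o(\hat\gamma(k))}\|\Pi\|^{O(1)}$.*

*Then SAT can be decided in time $2^{o(w)}$ times a polynomial, given a path decomposition of width $w$. If the assumed bound is effective, then $\mathrm{FPT}=\mathrm{W}[1]$.*

*Proof.* Given $w$, take the least $k\ge1$ with $c\,\hat\gamma(k)\ge w+1$. Smoothness gives $k\le\hat\gamma(k)$ and $\hat\gamma(k+1)\le4\hat\gamma(k)$ for $k\ge1$. Hence $\hat\gamma(k)=O(w+1)$. As a function of $w$, this $k$ is computable, nondecreasing and unbounded. Proposition 5 now yields the SAT algorithm, and effectiveness carries over.

The last claim follows by a standard argument. To find a clique of size $\kappa$ in an $n$-vertex graph, name $\kappa$ vertices by $w=\kappa\lceil\log n\rceil$ variables. For each two positions, exclude every pair of names that is not an edge by one clause. The formula has polynomial size and fits into one bag. Consider a running time of $2^{O(w/\omega(w))}$. If $\omega(w)\ge\kappa$, it is polynomial in $n$. Otherwise $w$ is bounded by a computable function of $\kappa$. So Clique is fixed-parameter tractable. ∎

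## 5 Conclusion

The width of a program and the width of its recursion play different roles. The exponent of our algorithm is linear in the former. It depends logarithmically on the width of head-cycle-free recursion and exponentially on the width of recursion through disjunctions. Under the assumptions of Theorem 2, this dependence is tight.

Our polynomial factor is larger than that of PRIM, and we have not implemented the algorithm. We leave open whether an answer set can be found in linear time with the same exponent. A second open question is the corresponding bound for incidence graphs, where weights affect the table size.

## A Omitted Proofs

### A.1 Proof of Proposition 2 (Correctness of Algorithm 1)

Let $\tau$ be a list at $t$, let $W\subseteq\chi(t)$, and let $N\subseteq\mathrm{at}(\Pi)\setminus\mathrm{at}_{\le t}$. A row $\langle M,\lambda\rangle$ is *active* if $M\cap\chi(t)=W$ and $M\cup N$ is an answer set.

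Put $\mathrm{val}(\tau,W,N):=\bot$ if no row is active. Otherwise the value is a pair. Its first entry is the least cost $\mathrm{cst}(M\cup N)$ of an active row. Its second entry is the sum of the coefficients of the active rows with this cost. The value of a concatenation of lists is determined by the values of the parts, and we write $\oplus$ for this operation. Scalars act on the second entry and fix $\bot$.

Two lists are *equivalent* if all their values agree. We show by induction that $\tau_t$ is equivalent to the *full list*, which contains $\langle M,1\rangle$ for every $M\subseteq\mathrm{at}_{\le t}$.

*Generate.* This step turns full lists into the full list, so it suffices to show that it respects equivalence. Let $\tau'$ and $\tau''$ be the lists of the children.

- If $a$ is introduced, the new value is $\mathrm{val}(\tau',W\setminus\{a\},N\cup(W\cap\{a\}))$.
- If $a$ is removed, it is $\mathrm{val}(\tau',W,N)\oplus\mathrm{val}(\tau',W\cup\{a\},N)$.
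- At a join, the two sides share only $\chi(t)$, so it is
$$\bigoplus_{\langle M'',\lambda''\rangle\in\tau'',\ M''\cap\chi(t)=W}\lambda''\cdot\mathrm{val}\bigl(\tau',W,N\cup(M''\setminus W)\bigr).$$

In each case we may replace $\tau'$ by an equivalent list. At a join, we may then do the same for $\tau''$ by symmetry.

*Reduce.* Consider one deletion, and fix $N$. Every optimization rule has a single literal, so $\mathrm{cst}(M\cup N)-\mathrm{cst}(M_i\cup N)=\mathrm{cst}(M)-\mathrm{cst}(M_i)$. Let $\varepsilon,\varepsilon_i\in\{0,1\}$ indicate whether the rows of $M$ and $M_i$ are active. Multiplying the linear dependency by $g_t(W\cup N)$ gives $\varepsilon=\sum_i\alpha_i\varepsilon_i$ in $\mathbb F$.

If some $M_i$ cheaper than $M$ is active, then none of the changed rows affects the value. Otherwise the sum can be restricted to the $i$ with $\mathrm{cst}(M_i)=\mathrm{cst}(M)$. The update then preserves the sum of the active coefficients at this cost. Moreover, if $\varepsilon=1$, then one of these $\varepsilon_i$ is $1$, so an active row of this cost remains. Hence the value is unchanged.

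*Output.* At the root, $W=N=\emptyset$. We test each remaining row for being an answer set, using Proposition 1(3) to count the sets $C\subseteq M$ with $C\models\Pi^M$. If answer sets exist, this yields an optimal one, and the number of optimal ones modulo $|\mathbb F|$. With $n=|\mathrm{at}(\Pi)|$, we repeat the algorithm for the first $n+1$ primes. Their product exceeds $2^n$, so Chinese remaindering gives the exact number.

A reduced list has at most $2^{k+1}d$ rows, and a generated list has at most the square of this number. Gaussian elimination thus gives the time bound. ∎

### A.2 Proof of Lemma 3 (Splitting the Checks)

Let $\chi'$ denote the bags of the given TD. Assign each check to one node whose bag contains its scope. Let $E_u$ be the set of checks assigned to the subtree of $u$. An atom is *forgotten at* $u$ if it occurs in this subtree but not in $\chi'(u)$. All checks whose scope contains such an atom belong to $E_u$.

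We change the coloring in rounds. An atom is *shared* if it currently lies in scopes of both colors. Otherwise it is *purely red* or *purely blue*. Let $s(u)$ be the number of shared atoms forgotten at $u$. Let $\rho(u)$ and $\beta(u)$ be the numbers of purely red and purely blue atoms in $\chi'(u)$. Call $u$ *heavy* if
$$s(u)>\min\{\rho(u),\beta(u)\}.$$

While more than $p+1$ atoms are shared, we perform the following round. The root is heavy, so there is a heavy node $u$ without a heavy child. By symmetry, assume $\rho(u)<s(u)$.

1. For each child $u'$ of $u$, output the set of red checks in $E_{u'}$.
2. Output the set of red checks assigned to $u$.
3. Recolor all these checks blue.

After the last round, we output the set of red checks, the set of blue checks, and $E$.

*Number of sets.* In a round, the $s(u)$ shared atoms forgotten at $u$ become purely blue. An atom that becomes shared was purely red, and it lies in scopes inside and outside $E_u$. It therefore lies in $\chi'(u)$, so there are at most $\rho(u)<s(u)$ such atoms. Hence every round decreases the number of shared atoms. There are at most $k-p$ rounds and at most $3(k-p)+3$ sets.

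*Property (a).* Let $F$ be the set of red checks in $E_{u'}$, and let $a\in\partial F$. If $a$ is forgotten at $u'$, then its checks outside $F$ are blue, so $a$ is shared. Otherwise $a$ lies in $\chi'(u')$ and is not purely blue. Since $u'$ is not heavy,
$$|\partial F|\le s(u')+p+1-\beta(u')\le p+1.$$
The set of step 2 has all its scopes in $\chi'(u)$. The boundary of either final color class is the set of shared atoms, and $\partial E=\emptyset$.

*Property (b).* The sets of one round are disjoint subsets of $E_u$, and afterwards $E_u$ is monochromatic. As long as $E_u$ is monochromatic, $s$ vanishes on the subtree of $u$. The next round therefore takes place at a node outside this subtree. Each set it outputs contains $E_u$ or is disjoint from $E_u$, and so $E_u$ stays monochromatic. By induction this holds for all later rounds. It also holds for the last three sets, which satisfy (b) among themselves.

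*Property (c).* Every set but the last is monochromatic when it is output, and a check that lies in no earlier set still has its original color. For the last set, $F_m^\circ=\emptyset$. ∎

### A.3 Proof of Proposition 3 (Factorization of RED)

Color the checks of atoms in $\mathrm{at}_{\le t}$ and of rules in $\Pi_{\le t}$ red, and all others blue. Red checks depend on $M$ only through $M\cap\mathrm{at}_{\le t}$, and blue checks only through $M\cap\mathrm{at}_{\ge t}$. An atom in scopes of both colors lies in $\chi(t)$. Take $F_1,\dots,F_m$ from Lemma 3. These sets do not depend on $M$.

For $Z\subseteq\partial F_j$, count the sets $U\subseteq\mathrm{sc}(F_j)$ with $U\cap\partial F_j=Z$ that pass all checks in $F_j$. Let $\sigma_j^M(Z)$ be the minimum of this number and $2$. Then $\mathrm{RED}(M)$ holds exactly if $\sigma_m^M(\emptyset)=1$.

By (b), $F_j$ is the disjoint union of $F_j^\circ$ and some earlier sets $F_i$, $i\in I_j$. Put
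$$X_j:=\mathrm{sc}(F_j^\circ)\cup\bigcup_{i\in I_j}\partial F_i.$$
Then $\partial F_j\subseteq X_j$. Moreover, $\mathrm{sc}(F_j)$ is the disjoint union of $X_j$ and the sets $\mathrm{sc}(F_i)\setminus\partial F_i$ for $i\in I_j$. Truncation at $2$ is compatible with sums and products of non-negative integers. Hence the tuple $\sigma=(\sigma_1^M,\dots,\sigma_m^M)$ satisfies
$$\sigma_j(Z)=\min\Bigl\{2,\ \sum_U\ \prod_{i\in I_j}\sigma_i(U\cap\partial F_i)\Bigr\}\qquad\text{for all }Z\subseteq\partial F_j. \tag{2}$$
Here $U$ ranges over the subsets of $X_j$ with $U\cap\partial F_j=Z$ that pass all checks in $F_j^\circ$. The right side involves only earlier maps, so this tuple is the only solution.

Call $j$ red if all checks in $F_j^\circ$ are red, and blue otherwise. Our coordinates are all tuples $\sigma$ of maps $\sigma_j:2^{\partial F_j}\to\{0,1,2\}$ with $\sigma_m(\emptyset)=1$. By (a), there are at most $3^{m2^{p+1}}$ of them. Put
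$$f_\sigma:=[\text{(2) holds for all red }j],\qquad g_\sigma:=[\text{(2) holds for all blue }j].$$
By (c), these depend only on $M\cap\mathrm{at}_{\le t}$ and $M\cap\mathrm{at}_{\ge t}$, respectively. By uniqueness, $\sum_\sigma f_\sigma g_\sigma=[\mathrm{RED}(M)]$.

To evaluate (2), group the sets $U$ by their intersection with $\partial F_j\cup\bigcup_{i\in I_j}\partial F_i$. There are at most $2^{m(p+1)}$ groups, and the product is constant on each. Proposition 1(3) gives the size of a group in time $2^{O(p)}\|\Pi\|^{O(1)}$. The time bound follows. ∎

### A.4 Proof of Proposition 4 (Factorization of LOOP)

Let $S:=\chi(t)\cap V_L$.

**Step 1: ordering the atoms.** We construct a supergraph $G$ of $L(\Pi)$, an ordering $v_1,\dots,v_n$ of $V_L$, and a prefix $K=\{v_1,\dots,v_m\}$ such that

- $S\subseteq K$ and $m\le3|S|$;
- the earlier neighbors $N_i$ of $v_i$ form a clique in $G$, for all $i$;
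- $|N_i|\le3q+1$ for $i\le m$.

The construction uses the closure under lowest common ancestors, as in protrusion decompositions [11]. The *top node* of an atom is the highest node whose bag contains it. Traverse the TD of $L(\Pi)$ bottom-up. Mark a node $u$ if at least $q+1$ atoms of $S$ have a top node that is reached from $u$ by a downward path of nodes not yet marked, possibly of length zero. Each atom is counted for at most one marked node. Then also mark all lowest common ancestors of marked nodes. In total, at most $2|S|/(q+1)$ nodes are marked.

Consider a connected part of the tree that remains after deleting the marked nodes. It contains the top nodes of at most $q$ atoms of $S$, since otherwise its highest node would be marked. It has at most one marked neighbor above. It also has at most one below, since the lowest common ancestor of two would lie in the part.

Let $K$ be the union of $S$ and the marked bags, so $|K|\le3|S|$. Merge each part into one node, whose bag is the union of its bags. Every bag of the new TD contains at most $2(q+1)+q$ atoms of $K$. Every atom outside $K$ lies in exactly one bag.

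Let $G$ join all atoms that share a new bag. List $K$ by nondecreasing depth of the new top nodes, followed by the other atoms. The earlier neighbors of an atom then lie in the bag of its top node. This gives the three properties.

**Step 2: a signed sum.** Fix $M$ and write $\Omega=\Omega(M)$. Membership in $\Omega$ depends only on comparisons along edges of $G$. The set $\Omega$ is open, since strict inequalities survive small changes. It is closed under adding a constant to all levels. It is also closed under pointwise minimum: if $z=\min(x,x')$ and, say, $z_a=x_a$, then $x_b<x_a$ implies $z_b<z_a$.

Call a map $y$ on $\{v_1,\dots,v_i\}$ *feasible* if it extends to a member of $\Omega$. Feasibility depends only on the comparisons ($<$, $=$ or $>$) along the edges of $G$ among these atoms. To see this, let $x\in\Omega$ extend $y$, and let $y'$ have the same comparisons as $y$. We extend $y'$ one atom $v_j$ at a time. Since $N_j$ is a clique, $x$ and $y'$ order it in the same way. So we can give $v_j$ the position relative to $N_j$ that it has under $x$. The result lies in $\Omega$.

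Now let $y$ be defined on $\{v_1,\dots,v_{i-1}\}$. Let $J$ be the set of levels of $v_i$ that extend $y$ to a feasible map. The set $J$ is open, and it is nonempty exactly if $y$ is feasible. It is also an interval. Indeed, suppose that $x,x'\in\Omega$ extend $y$ and $x_{v_i}<\xi<x'_{v_i}$. Put $\delta:=\xi-x_{v_i}$. Then $\min(x+\delta,x')$ lies in $\Omega$, extends $y$, and gives $v_i$ the level $\xi$.

The $h$ distinct levels that $y$ takes on $N_i$ cut $\mathbb R$ into $2h+1$ *cells*, namely $h$ points and $h+1$ open intervals. Feasibility is constant on each cell, so $J$ is a union of cells. If $J$ is nonempty, it contains exactly one more open cell than it contains point cells.

Start from the empty map with sign $+1$. For $i=1,\dots,m$, extend every map by one rational level from each cell, and flip the sign for the point cells. This gives a set $Y$ of at most $(6q+3)^m$ signed maps on $K$, which does not depend on $M$. Each step preserves the signed number of feasible maps. Therefore
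$$[\mathrm{LOOP}(M)]=\sum_{y\in Y}\mathrm{sgn}(y)\,[y\text{ is feasible}]. \tag{3}$$

**Step 3: separating the two sides.** Fix $y\in Y$. A *lower extension* is a map $x$ on $V_L\cap\mathrm{at}_{\le t}$ with two properties. It agrees with $y$ wherever both are defined, and under $x$ every true atom of its domain outside $S$ is proven by a rule of $\Pi_{\le t}$. Let $Q(x)$ be the set of atoms of $M\cap S$ that these rules prove under $x$. *Upper extensions* $x'$ and the sets $Q(x')$ are defined in the same way from $\mathrm{at}_{\ge t}$ and $\Pi\setminus\Pi_{\le t}$.

The two domains meet in $S\subseteq K$, and an atom outside $S$ occurs in the rules of one side only. Hence $y$ is feasible exactly if there are a lower extension $x$ and an upper extension $x'$ with $Q(x)\cup Q(x')=M\cap S$.

We claim that if a lower extension exists, then we can compute in polynomial time a lower extension $x^*$ with $Q(x^*)\supseteq Q(x)$ for all lower extensions $x$. Call the true atoms of the domain outside $K$ *free*. The levels of false atoms are irrelevant.

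Let $\eta_1<\dots<\eta_h$ be the levels of $y$, and put $\eta_0=-\infty$ and $\eta_{h+1}=\infty$. We run phases $j=1,\dots,h+1$. In phase $j$, let $Z$ consist of the atoms of $K$ with level below $\eta_j$ and the free atoms placed so far. While an unplaced free atom is proven from $Z$, place it in $(\eta_{j-1},\eta_j)$ above all free atoms placed before, and add it to $Z$. Call the result $x^*$.

Let $x$ be any lower extension. By induction on $x_a$, every free atom $a$ with $x_a<\eta_j$ is placed by the end of phase $j$: at that time, $Z$ contains all true atoms below $a$ under $x$. So all free atoms are placed, and they are proven under $x^*$. Moreover, every true atom that lies below an atom of $K$ under $x$ also does so under $x^*$. Hence every atom of $K$ proven under $x$ is proven under $x^*$. This proves the claim. It also shows that no lower extension exists if the procedure does not return one.

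Our coordinates are the pairs $(y,Q)$ with $y\in Y$ and $Q\subseteq S$. Put
$$f_{y,Q}:=\mathrm{sgn}(y)\,[x^*\text{ is a lower extension and }Q(x^*)=Q],$$
$$g_{y,Q}:=[\text{some upper extension }x'\text{ has }Q\cup Q(x')=M\cap S].$$
These depend only on $M\cap\mathrm{at}_{\le t}$ and $M\cap\mathrm{at}_{\ge t}$, respectively. By (3), they form a factorization. Since $|S|\le k+1$, the bounds on dimension and time follow. ∎

### A.5 Proof of Proposition 5 (Reductions)

We may assume that $\varphi$ has a clause, has no empty clause, and repeats no variable within a clause. Let the bags have size at most $w$. Going from left to right, give each variable one of $w$ *slots*, so that variables in a common bag get different slots.

Assign each clause to a bag that contains its variables, and list the clauses in the order of these bags. Number the literal occurrences $1,\dots,m$ along this list. The occurrences of a clause are then consecutive, and the occurrences of two variables with the same slot do not interleave. An occurrence is *fresh* if it is the first of its variable.

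We give three constructions, which handle the following numbers of slots.

| Construction | Condition | Slots |
|---|---|---|
| 1 | none | $k+1$ |
| 2 | $p\ge7$ | at least $(k-p+1)2^{p-7}$ |
| 3 | $q\ge32$ | $\Omega(k\log(q+2))$ |

If $p<7$ or $q<32$, the corresponding term of $\gamma$ is $O(k+1)$. So the largest applicable number is always $\Omega(\gamma(k,p,q))$, as required.

**Construction 1.** Take a choice rule for each variable, and for each clause a constraint that forbids its falsification. The primal graph is that of $\varphi$, and the other two graphs have no edges.

**Construction 2.** We combine saturation [6] with binary addressing as in [18]. Put $d:=p-6$ and $s:=\lfloor(k-p)/2\rfloor+1$. Take a set $Y$ of $d$ atoms, and identify the slots with the pairs $(j,A)$, where $1\le j\le s$ and $A\subseteq Y$.

An atom $o_i$ states that occurrence $i$ is *selected*. A slot has a *conflict* if one of its variables has selected occurrences of both signs. The formula $\varphi$ is satisfiable exactly if some selection meets every clause and has no conflict.

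Take atoms $z_{j,i}^b$ for $1\le j\le s$, $0\le i\le m$ and $b\in\{0,1\}$. For a slot $(j,A)$, let $\Gamma_{j,A}$ contain the rule
$$z_{j,i}^{b'}\leftarrow z_{j,i-1}^b$$
whenever $b=b'$ or $i$ is a fresh occurrence in this slot. Add $\neg o_i$ to its body if $i$ belongs to this slot and the value $b'$ falsifies its literal.

A derivation with these rules follows a bit that changes only at fresh occurrences of the slot and satisfies all its selected occurrences. So $\Gamma_{j,A}$ derives one of $z_{j,m}^0,z_{j,m}^1$ from $z_{j,0}^0,z_{j,0}^1$ exactly if the slot has no conflict.

The program consists of the following rules.

1. $\{o_i\}\leftarrow$, $\ u_c\leftarrow o_i$ and $\leftarrow\neg u_c$, for each clause $c$ and each occurrence $i$ in $c$.
2. The facts $z_{j,0}^b$, and every rule of every $\Gamma_{j,A}$ with $A$ added to its positive body and $Y\setminus A$ added to its head.
3. The fact $e_0$, the rules $e_j\leftarrow e_{j-1},z_{j,m}^b$ for all $j$ and $b$, and $\leftarrow\neg e_s$.
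4. $a\leftarrow e_s$ for every $a\in Y$ and every $z$-atom $a$.

A rule of item 2 that stems from $\Gamma_{j,A}$ is satisfied by every set $C$ with $C\cap Y\neq A$. On the other sets it acts like the original rule.

Every model $M$ contains all atoms except possibly some $o_i$. If its selection misses a clause $c$, then $\{u_c\}$ is unfounded. So assume that the selection meets every clause.

Suppose that $C\subsetneq M$ satisfies $\Pi^M$. Then $C$ contains the selected $o_i$ and all $u_c$. It does not contain $e_s$, since otherwise $C=M$. By item 3, there is a $j$ such that $C$ contains neither $z_{j,m}^0$ nor $z_{j,m}^1$. Hence the slot $(j,C\cap Y)$ has a conflict.

Conversely, let $(j,A)$ have a conflict. Delete from $M$ the atoms of $Y\setminus A$, the atoms $e_j,\dots,e_s$, and those $z_{j,i}^b$ that $\Gamma_{j,A}$ does not derive from the two facts. The result satisfies $\Pi^M$. So the program has an answer set exactly if $\varphi$ is satisfiable.

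For the widths, write $Z_{j,i}:=\{z_{j,i}^0,z_{j,i}^1\}$, and put $Y\cup\{e_s\}$ into all bags.

*Primal graph.* Run through the pairs $(i,j)$ lexicographically. The bag for $(i,j)$ contains $o_i$, the atom $u_c$ of its clause, the sets $Z_{j',i}$ for $j'\le j$, and the sets $Z_{j',i-1}$ for $j'\ge j$. Then append, for $j=1,\dots,s$, a bag with $e_{j-1}$, $e_j$ and all $Z_{j',m}$. The width is at most $d+2s+4\le k$.

*Reduct and loop graph.* The set $Y$, the $z$-atoms and $e_1,\dots,e_s$ form one component, which is head-cyclic since $d\ge1$. All other components are singletons, so the loop graph has no edges. For the reduct graph, take the path of bags $\{e_{j-1},e_j\}\cup Z_{j,m}$, omitting $e_0$. Attach to its $j$-th bag the path of bags $Z_{j,i}\cup Z_{j,i-1}$ for $i=m,\dots,1$. The width is at most $d+4\le p$.

**Construction 3.** Let $h\ge2$ be the largest power of two with $h\le q/16$, and put $g:=\lfloor k/12\rfloor$. Arrange $g\log h=\Omega(k\log(q+2))$ slots in $g$ *blocks* of $\log h$ slots each. An assignment to a block is a number in $\{0,\dots,h-1\}$. Divide the blocks into $\lceil g/h\rceil$ *groups* of at most $h$ blocks.

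We first build a directed multigraph. Each group has *markers* $\mu_0,\dots,\mu_h$, joined by permanent arcs $\mu_0\to\dots\to\mu_h$. Each block has an initial *pointer* vertex. Each occurrence $i$ creates a new pointer $v'$ for its block, which succeeds the previous pointer $v$ of that block.

An *option* for $i$ is a pair $(\nu,\nu')$ of assignments to the block. They must agree, except that they may differ in the slot of $i$ if $i$ is fresh. The option gives $v$ the value $\nu$ and $v'$ the value $\nu'$. It owns the four arcs
$$\mu_\nu\to v\to\mu_{\nu+1},\qquad \mu_{\nu'}\to v'\to\mu_{\nu'+1},$$
where the markers are those of the block's group.

Given a selection of options, an arc is *present* if it is permanent or its owner is selected. If a pointer $v$ gets two values $\nu_1<\nu_2$, then $v\to\mu_{\nu_1+1}\to\dots\to\mu_{\nu_2}\to v$ is a cycle. If no pointer gets two values, the present arcs are acyclic, as every pointer fits between consecutive markers. Hence $\varphi$ is satisfiable exactly if some selection

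- contains an option for every occurrence,
- contains, for every clause, an option for one of its occurrences whose $\nu'$ satisfies that literal, and
- has no cycle of present arcs.

The program has a choice rule $\{o\}\leftarrow$ for every option $o$. It enforces the first two conditions with atoms $u_i$ and $u_c$, as in item 1 of Construction 2.

For acyclicity, list the permanent arcs first, and then the other arcs by occurrence and option. A vertex $v$ with $n_v$ incoming arcs gets atoms $v^0,\dots,v^{n_v}$, and we write $\bar v:=v^{n_v}$. Add the fact $v^0$ and the constraint $\leftarrow\neg\bar v$. If the $j$-th arc into $v$ comes from $x$, add $v^j\leftarrow v^{j-1},\bar x$. If this arc is owned by $o$, also add $v^j\leftarrow v^{j-1},\neg o$.

For a fixed selection, $\bar v$ is derived precisely when $\bar x$ has been derived for all present arcs $x\to v$. So all atoms $\bar v$ are derived exactly if the present arcs are acyclic. This proves correctness. No rule has two head atoms, so the reduct graph is empty.

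*Primal graph.* Take one bag per arc, in the order of the list. Markers are always *live*, and a pointer is live from its first to its last incident arc. Isolated pointers get bags of their own. A bag contains $\bar v$ and the current atom $v^j$ of every live vertex $v$. It also contains the next atom of the arc's target, and the atoms $o$, $u_i$ and $u_c$ that belong to the arc's owner. At most
$$g+1+\lceil g/h\rceil(h+1)\le3g+2h+1$$
vertices are live at a time. So the width is at most $6g+4h+5\le3k/4+5\le k$.

*Loop graph.* Only the atoms $v^j$ can lie on dependency cycles, and no dependency arc joins such atoms of different groups. A group has at most $2h+2$ live vertices. Restricting the bags above to the atoms $v^j$ of one group therefore gives width at most $4h+4\le q$. ∎
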